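# ETH-Tight Lower Bounds and ∃ℝ-Completeness for Fréchet Curve Simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for simplifying a polygonal curve of $m$ vertices in Euclidean $\mathbb{R}^d$ under the Fréchet distance, when the output vertices may lie anywhere. Using algebraic geometry, Cheng and Huang find a smallest simplification in $O(km)^{O(dk)}$ time, where $k$ is its size, and one at most $1+\alpha$ times as large in $O(m/\alpha)^{O(d/\alpha)}$ time. We show that both exponents are optimal up to a constant factor under the Exponential Time Hypothesis (ETH). There is an absolute constant $c>0$ such that, for every fixed $d\ge3$, $k\ge2$ and $\alpha\in(0,1/4]$, the two problems cannot be solved in $O(m^{cdk})$ and $O(m^{cd/\alpha})$ time, respectively. We also show that, when $d$ is part of the input, it is $\exists\mathbb{R}$-complete to decide whether a curve can be simplified to a single segment. This last result holds for the weak Fréchet distance too.

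## 1 Introduction.

Curve simplification replaces a polygonal curve by a similar one with fewer vertices. The Fréchet distance is a standard measure of the error because it respects the order of the points along the curves.

Let $\mathbb{X}^d_m$ be the set of polygonal curves in $\mathbb{R}^d$ with $m$ vertices. The number of vertices of a curve $\sigma$ is its *size* $|\sigma|$. A *matching* of two curves is a pair of continuous monotone traversals of them, each from start to end. The *Fréchet distance* $d_F(\sigma,\tau)$ is the minimum, over all matchings, of the largest Euclidean distance between two simultaneous positions. If the traversals may backtrack, we get the *weak Fréchet distance* $\hat d_F\le d_F$. Given $\tau\in\mathbb{X}^d_m$ and $r>0$, let $\kappa(\tau,r)$ be the smallest size of a curve $\sigma$ with $d_F(\sigma,\tau)\le r$. The vertices of $\sigma$ are unrestricted.

Cheng and Huang [9] decide whether $\kappa(\tau,r)\le k$ by treating all $dk$ coordinates of $\sigma$ as unknowns and searching an arrangement of algebraic hypersurfaces in $\mathbb{R}^{dk}$. This looks wasteful in two ways. First, consecutive edges of $\sigma$ interact only through one vertex and the point matched to it, so one may hope that dynamic programming reduces the exponent to $O(d)$, or at least to $O(d+k)$. Second, the method can solve arbitrary systems of polynomial inequalities, whereas the inequalities at hand are very special. We show that the product $dk$ is necessary under ETH, and that the special inequalities are as hard as general ones when $d$ is unbounded.

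### 1.1 Previous work.

**Curve simplification.** In the plane, Guibas et al. [12] compute a smallest simplification in $O(m^2\log^2m)$ time on a real RAM. In higher dimensions, several algorithms relax the error or the size [2, 8, 15]. Cheng and Huang [9] gave the first exact algorithm for $d\ge3$. It takes $O(km)^{O(dk)}$ time, where $k=\kappa(\tau,r)$, and the error for a given size $k$ can be minimized within the same bound. Applying it greedily, they obtain error at most $r$ and size at most $(1+\alpha)\kappa(\tau,r)$ in $O(m/\alpha)^{O(d/\alpha)}$ time. Brüning et al. [5] extend the exact algorithm to other distance measures, with the same bound for $d_F$.

**Hardness of simplification.** If the vertices of $\sigma$ must be vertices of $\tau$, cubic time suffices [4, 15]. Bringmann and Chaudhury [4] give a matching conditional lower bound for high-dimensional $L_p$ spaces with $p\neq2,\infty$. If the vertices of $\sigma$ must lie on $\tau$, the problem is weakly NP-hard in the plane [15]. That reduction stores a partial sum in the position of a vertex, as does the reduction of Kostitsyna et al. [16] for minimum-link paths among obstacles. Both rely on confining the vertices or edges to a prescribed nonconvex set.

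**Stabbing balls by a line.** Megiddo [17] proved that it is NP-hard to decide whether a line meets $m$ given unit balls when $d$ is part of the input. Giannopoulos, Knauer and Rote [11] proved an $m^{\Omega(d)}$ lower bound under ETH. This is the case $k=2$ of our problem with the order constraint removed. In the reduction of [11], the order in which the balls are met depends on the solution, so it does not apply directly to $d_F$.

### 1.2 Our results.

*Exact simplification.* Under ETH, there is an absolute constant $c>0$ such that for every fixed $d\ge3$ and $k\ge2$, one cannot decide whether $\kappa(\tau,r)\le k$ in $O(m^{cdk})$ time (Theorem 4.1). In particular, no algorithm runs in $f(d,k)\cdot m^{O(d+k)}$ time, a conclusion that separate lower bounds in $d$ and in $k$ would not give.

*Approximate simplification.* Under ETH, for every fixed $d\ge3$ and $\alpha\in(0,1/4]$, one cannot find a curve of error at most $r$ and size at most $(1+\alpha)\kappa(\tau,r)+O(1)$ in $O(m^{cd/\alpha})$ time (Theorem 4.2).

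*Simplification to a segment.* When $d$ is part of the input, deciding whether $\kappa(\tau,r)\le k$ is $\exists\mathbb{R}$-complete, even for $k=2$. The same holds for $\hat d_F$ (Theorem 4.3).

The first two results come from a staircase near the surface $h=ty$. Every other edge of the staircase chooses about $d/2$ numbers and adds them to a running sum. Several ingredients are borrowed:

- The running sum follows [15, 16].
- Using one coordinate plane per choice follows [6, 11].
- Large balls stand in for halfspaces as in [1].
- Lines near a hyperbolic paraboloid are a classical source of lower bounds [7].

The third result uses a variant of Hilbert's identity, which writes $\|x\|^4$ as a sum of fourth powers. Keeping that identity small by limited independence is an idea of Jiang et al. [14].

In summary, for $d_F$ and $d\ge3$, the exponents of the simplification algorithms in [9] can be improved by at most a constant factor unless ETH fails. In unbounded dimension, exact simplification is polynomial-time equivalent to the existential theory of the reals.

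## 2 Background results on complexity and polyhedra

Inputs are written in binary, and algorithms are deterministic and run on a word RAM. We write $[n]=\{1,\dots,n\}$, and $B(q,r)$ denotes the closed ball with center $q$ and radius $r$.

ETH asserts that for some $\gamma_0>0$, 3SAT on $n$ variables cannot be decided in $O(2^{\gamma_0n})$ time. The sparsification lemma and the textbook reduction to Subset Sum give the following.

**Theorem 2.1 ([13]).** *Under ETH, there is a constant $\gamma\in(0,1)$ such that Subset Sum on $n$ integers of $O(n)$ bits cannot be decided in $O(2^{\gamma n})$ time.*

We need a quantitative form of Hoffman's bound.

**Theorem 2.2 ([21, Theorem 10.5]).** *Let $A$ be an integer matrix with $d$ columns whose subdeterminants have absolute value at most $\Delta$. Suppose that $C=\{x:Ax\le b\}$ is nonempty. If a point violates each inequality by at most $\varepsilon$, then its $L_\infty$ distance from $C$ is at most $d\Delta\varepsilon$.*

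The class $\exists\mathbb{R}$ consists of the problems that reduce in polynomial time to the existential theory of the reals; see [20]. A problem lies in $\exists\mathbb{R}$ if it has real witnesses that a real RAM can verify in polynomial time [10].

**Theorem 2.3 ([19]).** *It is $\exists\mathbb{R}$-complete to decide whether given integer polynomials of degree at most two have a common zero in the closed unit ball.*

Finally, the values of a uniformly random polynomial of degree at most 7 over a finite field, taken at distinct points, are uniform and 8-wise independent [3].

## 3 Encoding arithmetic with Fréchet distance

### 3.1 Polytopes.

A curve $\sigma$ *$\eta$-visits* a sequence $(C_1,C_2,\dots)$ of sets if there are points $q_1,q_2,\dots$ in this order along $\sigma$, ties allowed, such that $q_j$ is within distance $\eta$ of $C_j$. We call $q_j$ the *visit* to $C_j$. If $\eta=0$, we say that $\sigma$ *visits* the sequence.

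The order constraint in $d_F$ can force $\sigma$ through an intersection of balls, and such intersections approximate polytopes.

**Lemma 3.1.** *Let $\mathcal C$ be a sequence of nonempty polytopes in $\mathbb{R}^d$, described by a total of $N$ linear inequalities with integer coefficients. Let $k\ge2$, $R$ and $1/\eta$ be positive integers. Suppose that $R$, $1/\eta$ and the coefficients have at most $\lambda$ bits. In $kN\cdot\mathrm{poly}(d,\lambda)$ time, we can compute a curve $\tau$ of size $O(kN)$ and a number $r>0$ with the following properties.*

*(i) If $\sigma\subset B(0,R)$ and $\sigma$ visits $\mathcal C$, then $d_F(\sigma,\tau)\le r$.*

*(ii) If $|\sigma|\le k$ and $d_F(\sigma,\tau)\le r$, then $\sigma$ $\eta$-visits $\mathcal C$.*

*The number $r$ and the coordinates of $\tau$ are dyadic rationals of $O(d(\lambda+\log d))$ bits.*

*Proof.* Write each defining halfspace as $H=\{q:\langle a,q\rangle\le b\}$ with $\|a\|=1$. Increase $R$ to $2^\lambda$, so that $|b|\le R$. By Theorem 2.2, there is a power of two $\eta'<1$, with $\log(1/\eta')=O(d(\lambda+\log d))$, such that a point within $\eta'$ of every halfspace of a polytope in $\mathcal C$ is within $\eta$ of that polytope. Set $r=6R^2/\eta'$.

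For a halfspace $H$, let $v^*=(b+\eta'/2-r)a$. Take any $q\in H\cap B(0,R)$. The component of $q-v^*$ along $a$ lies in $[r/2,\,r-\eta'/2]$, and the orthogonal component has length at most $R$. Therefore
$$\|q-v^*\|\le r-\eta'/2+R^2/r=r-\eta'/3 .$$
Round $v^*$ to a dyadic point $v$ within distance $\eta'/4$. Then $B(v,r)$ contains $H\cap B(0,R)$, and every point of $B(v,r)$ is within $\eta'$ of $H$.

The curve $\tau$ starts at the origin and handles the polytopes in order. For a polytope whose halfspaces give the points $v_1,\dots,v_l$, it runs through the list $v_1,\dots,v_l$ a total of $2k$ times and then returns to the origin.

For (i), let $\sigma$ advance from one visit to the next while $\tau$ waits at the origin. The distance is at most $R\le r$. Let $\sigma$ wait at each visit while $\tau$ traverses the corresponding loop. All vertices of that loop are within $r$ of the visit, so the whole loop is.

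For (ii), fix a matching of cost at most $r$ and a polytope in $\mathcal C$. Group the $2k$ runs for this polytope into $k$ consecutive pairs. Since $\sigma$ has at most $k-2$ interior vertices, some pair is matched into a single edge of $\sigma$. That edge contains points $q_1,\dots,q_l,q'_1,\dots,q'_l$ in this order, with $q_i,q_i'\in B(v_i,r)$. For every $i$, the point $q_l$ lies on the segment $q_iq_i'$, and hence in $B(v_i,r)$. So $q_l$ is within $\eta$ of the polytope. The points obtained for successive polytopes occur in order along $\sigma$. ∎

### 3.2 Sums.

Let $g,p\ge1$, and let $A_{j,i}$ be a nonempty finite set of integers for each $j\in[p]$ and $i\in[g]$. A *solution* is a choice of elements $a_{j,i}\in A_{j,i}$ whose total is zero. We construct polytopes in $\mathbb{R}^{2g+1}$ that a curve of size $2p$ can visit if and only if a solution exists.

Let $W$ be an integer that is at least $gp$, at least $\sum_{j,i}\max_{a\in A_{j,i}}|a|$, and at least a sufficiently large absolute constant. Set
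$$L=W^5,\qquad \theta=W^{-2},\qquad \delta=W^{-4},\qquad \eta=L^{-c_0},$$
where $c_0$ is an absolute integer constant to be fixed later. All constants hidden in this subsection are absolute.

Write a point as $(t,y,h)\in\mathbb{R}\times\mathbb{R}^g\times\mathbb{R}^g$, and define its *deviation* to be
$$z=h-ty\in\mathbb{R}^g .$$
Let $e_1$ be the first unit vector of $\mathbb{R}^g$. *Frame $j$* consists of the shifted coordinates
$$s=t-4Lj,\qquad x=y-4Lj\,e_1 .$$
Note that $s-x_1=t-y_1$ in every frame.

The intended curve is a staircase with small deviation. Along edge $2j-1$, the vector $x$ of frame $j$ is almost constant and holds the numbers chosen from $A_{j,1},\dots,A_{j,g}$. Along edge $2j$, the coordinate $t$ is constant. The value of $z_1$ at the vertices holds the running sum.

**The polytopes.** Every set below is intersected with the cube $[-L^3,L^3]^{2g+1}$. For $j\in[p]$, *block $j$* is the sequence $E_j^-,E_j^0,D_{j,1},\dots,D_{j,g},E_j^+$, defined in frame $j$ by
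$$\begin{aligned}
E_j^-&:\quad s=-L,\quad \|x\|_\infty\le2W,\quad z=0;\\
E_j^0&:\quad s=0,\quad \|z\|_\infty\le\theta;\\
D_{j,i}&:\quad s=x_i+3Wi,\quad \min A_{j,i}-\theta\le x_i\le\max A_{j,i}+\theta,\\
&\qquad z_i+(x_i-a)(x_i-a')\ge-\theta\ \text{ for all consecutive elements } a<a' \text{ of } A_{j,i};\\
E_j^+&:\quad s=L,\quad \|x\|_\infty\le2W,\quad z=(-1)^j\delta\,(x_1+\dots+x_g)\,e_1 .
\end{aligned}$$
For $j\in[p-1]$, *link $j$* is the sequence $G_j,F_j,F_j',G_j'$, defined in frame $j$ by
$$\begin{aligned}
G_j&:\quad s-x_1\ge 3L/2;\\
F_j&:\quad s=2L,\quad x_1=L;\\
F_j'&:\quad s=2L,\quad x_1=2L,\quad |z_1|\le\delta\theta;\\
G_j'&:\quad s-x_1\le-3L/2 .
\end{aligned}$$
Let $S$ be given by $t=2L$ and $z_1=0$. Let $T$ be given by $t=(4p+2)L$ and $z_1=0$. Define
$$\mathcal C=(S,\ \text{block }1,\ \text{link }1,\ \text{block }2,\ \dots,\ \text{link }p-1,\ \text{block }p,\ T).$$
For later use, let $U^-$ be given by $t\le L$, and let $U^+$ be given by $t\ge(4p+3)L$.

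These sets are convex polytopes. Indeed, $z$ is affine on every hyperplane where $s$ is constant. On the hyperplane of $D_{j,i}$, both $t$ and $y_i$ equal $x_i$ plus a constant, so the terms in $x_i^2$ cancel in $z_i+(x_i-a)(x_i-a')$. Each polytope contains a point with $z=0$, so none is empty. There are $O(\sum|A_{j,i}|+g^2p)$ inequalities, and their coefficients have $O(\log W)$ bits after clearing denominators.

We use two facts about a polynomial $\phi(s)$ of degree at most two. The first is that
$$\phi(2L)-\phi(-2L)=2\bigl(\phi(L)-\phi(-L)\bigr).\tag{3.1}$$
The second follows from interpolation. If $|\phi|\le\varepsilon$ at three of the points $-2L,-L,0,L$, then $|\phi|=O(\varepsilon)$ on $[-3L,3L]$, and the coefficient of $s^2$ is $O(\varepsilon/L^2)$.

**Lemma 3.2.** *If a solution exists, then some curve of size $2p$ inside the cube starts in $U^-$, visits $\mathcal C$, and ends in $U^+$.*

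*Proof.* Take a solution, and let $a_j=(a_{j,1},\dots,a_{j,g})$. Let $b_j$ be the sum of all entries of $a_1,\dots,a_j$. Then $b_0=b_p=0$ and $|b_j|\le W$. Let $\phi_j$ be the polynomial of degree at most two with
$$\phi_j(-2L)=2(-1)^j\delta b_{j-1},\qquad \phi_j(-L)=0,\qquad \phi_j(L)=(-1)^j\delta(b_j-b_{j-1}).$$
By (3.1), $\phi_j(2L)=2(-1)^j\delta b_j$. For $j<p$, this equals $-\phi_{j+1}(-2L)$.

Let $\pi_j$ be the coefficient of $s^2$ in $\phi_j$. Define $\ell_j(s)$ in frame $j$ by
$$x(s)=a_j-\pi_j(s-L)e_1,\qquad h(s)=t\,y(s)+\phi_j(s)e_1 .$$
The terms in $s^2$ cancel in $h(s)$, so $\ell_j$ is a line. Its deviation is $\phi_j(s)e_1$. For $|s|\le3L$, we have
$$|\phi_j(s)|=O(\delta W)=O(W^{-3}),\qquad \|x(s)-a_j\|=O(\delta W/L)=O(W^{-8}).$$
Thus $\ell_j$ meets $E_j^-$, $E_j^0$ and $E_j^+$ at $s=-L$, $0$ and $L$, respectively.

The line $\ell_j$ crosses the hyperplane of $D_{j,i}$ at $s=a_{j,i}+3Wi+O(W^{-8})$. These values increase with $i$ and lie in $(0,L)$. For consecutive elements $a,a'$ of $A_{j,i}$, we have $(a_{j,i}-a)(a_{j,i}-a')\ge0$. At the crossing, therefore, $z_i+(x_i-a)(x_i-a')\ge-O(W^{-3})\ge-\theta$. So the crossing lies in $D_{j,i}$, and $\ell_j$ visits block $j$.

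Let $\sigma$ follow each $\ell_j$ from $s=-2L$ to $s=2L$, and join these pieces by segments. The segment from $\ell_j(2L)$ to $\ell_{j+1}(-2L)$ lies in the hyperplane $s=2L$ of frame $j$. Along it, $x_1$ runs from $O(W)$ to $4L+O(W)$. So it starts in $G_j$, passes through $F_j$, and ends in $G_j'$. It reaches $x_1=2L$ after a fraction $1/2+O(W/L)$ of its length. Since $z_1$ varies affinely from $\phi_j(2L)$ to $-\phi_j(2L)$, at that point $|z_1|=O(\delta W^2/L)\le\delta\theta$. So the segment visits link $j$.

Finally, $\ell_1(-2L)\in S$ and $\ell_p(2L)\in T$, because $b_0=b_p=0$. Extend the first edge back to $\ell_1(-3L)\in U^-$ and the last edge to $\ell_p(3L)\in U^+$. All coordinates are $O(W^2L^2)$, so $\sigma$ stays inside the cube. ∎

**Lemma 3.3.** *If a curve $\sigma$ of size at most $2p$ $\eta$-visits $\mathcal C$, then a solution exists.*

*Proof.* Call a quantity *negligible* if its norm is at most $\eta L^{O(1)}$, and write $\simeq$ for equality up to a negligible error. The exponents that arise do not depend on $c_0$. We fix $c_0$ so that all these errors are at most $L^{-2}$.

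*Locating the vertices.* The linear function $t-y_1$ is at most $L+2W$ on $E_j^+$ and $F_j$, and at least $3L/2$ on $G_j$. So $\sigma$ has a vertex strictly between its visits to $E_j^+$ and $F_j$. The same function is at least $-L-2W$ on $F_j'$ and $E_{j+1}^-$, and at most $-3L/2$ on $G_j'$. So $\sigma$ also has a vertex strictly between its visits to $F_j'$ and $E_{j+1}^-$.

This accounts for all $2p-2$ available interior vertices. Hence edge $2j-1$ contains the visits to block $j$, and edge $2j$ contains the visits to $F_j$ and $F_j'$. The first edge contains the visit to $S$, and the last edge contains the visit to $T$.

*Odd edges.* Let $\ell_j$ be the line that supports edge $2j-1$. It contains two points near the cube whose $s$-coordinates differ by at least $2L-2\eta$. So we can parameterize it by the coordinate $s$ of frame $j$, with speed at most $L^{O(1)}$. If a visit on $\ell_j$ is within $\eta$ of a point $q$, it follows that $\ell_j(s(q))\simeq q$. The deviations of these two points also differ negligibly, because $z$ is $L^{O(1)}$-Lipschitz near the cube.

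Write $x(s)$ and $z(s)$ for the values along $\ell_j$. The visits to $E_j^-$, $E_j^0$ and $E_j^+$ give $\|x(\pm L)\|_\infty\le3W$ and
$$z(-L)\simeq0,\qquad \|z(0)\|_\infty\le2\theta,\qquad z(L)\simeq(-1)^j\delta\sum_ix_i(L)\,e_1 .\tag{3.2}$$
The last vector has length at most $3\delta W^2=3\theta$. Each $z_i(s)$ is a polynomial of degree at most two, and its coefficient of $s^2$ is $-dx_i/ds$. By interpolation,
$$\|z(s)\|_\infty=O(\theta)\ \text{ for }|s|\le3L,\qquad \|dx/ds\|_\infty=O(\theta/L^2).\tag{3.3}$$

Let $q\in D_{j,i}$ be within $\eta$ of the visit to $D_{j,i}$. Then $0<s(q)<L$, so $z_i(q)=O(\theta)$ by (3.3). We claim that $x_i(q)$ is within $O(\theta)$ of some $a_{j,i}\in A_{j,i}$. This is immediate unless $x_i(q)$ lies strictly between two consecutive elements $a<a'$. In that case, the definition of $D_{j,i}$ gives
$$(x_i(q)-a)(a'-x_i(q))\le\theta+z_i(q)=O(\theta).$$
One factor is at least $1/2$, so the other is $O(\theta)$. This proves the claim. By (3.3), we also have $x_i(L)=a_{j,i}+O(\theta)$.

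Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the values of $z_1$ at $\ell_j(-2L)$ and $\ell_j(2L)$, respectively. Both are $O(\theta)$. By (3.1) and (3.2),
$$(-1)^j(\mathrm{out}_j-\mathrm{in}_j)=2\delta\sum_ia_{j,i}+O(g\delta\theta).\tag{3.4}$$
The visits to $S$ and $T$ give $\mathrm{in}_1\simeq0$ and $\mathrm{out}_p\simeq0$.

*Even edges.* Work in frame $j$. Edge $2j$ contains two points at which $(s,x_1)$ is within $\eta$ of $(2L,L)$ and $(2L,2L)$, respectively. So all its points satisfy $|s-2L|=O(\eta(1+|x_1|/L))$. By (3.3), all points of $\ell_j$ and $\ell_{j+1}$ satisfy $|x_1|\le9L+|s|$. The endpoints of edge $2j$ satisfy both inequalities, which together imply $|s-2L|=O(\eta)$.

Thus edge $2j$ is negligibly close to the segment from $\ell_j(2L)$ to $\ell_{j+1}(-2L)$. On that segment, $z_1$ varies affinely from $\mathrm{out}_j$ to $\mathrm{in}_{j+1}$, while $x_1$ runs from $O(W)$ to $4L+O(W)$. Some point of the segment is negligibly close to $F_j'$, and it lies at a fraction $1/2+O(W/L)$ of the length. Since $W/L=\delta$, we obtain
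$$\mathrm{out}_j+\mathrm{in}_{j+1}=O(\delta\theta).\tag{3.5}$$

*Summing up.* By (3.5),
$$\sum_{j=1}^p(-1)^j(\mathrm{out}_j-\mathrm{in}_j)=\mathrm{in}_1+(-1)^p\mathrm{out}_p+\sum_{j=1}^{p-1}(-1)^j(\mathrm{out}_j+\mathrm{in}_{j+1})=O(p\delta\theta).$$
Comparing this with (3.4) gives $\sum_{j,i}a_{j,i}=O(gp\theta)=O(1/W)$. The sum is an integer and $W$ is large, so it is zero. ∎

### 3.3 Quartic polynomials.

Lemma 3.1 is approximate, which suffices for integer sums. To encode real zeros of polynomials, we need an exact construction.

Let $f$ be a nonnegative integer polynomial of degree at most four in $n$ variables, and let $Z$ be the set of its zeros on the unit sphere. We construct a point set $V$ and a family of lines $\ell_x$ such that all points of $V$ have the same distance from $\ell_x$. This distance is governed by a quartic polynomial in $x$ whose zero set is a small copy of $Z$.

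**An identity.** Consider the distribution that takes the value $0$ with probability $62/128$, each of $\pm6$ with probability $28/128$, and each of $\pm12$ with probability $5/128$. Its odd moments vanish, its second moment is $27$, and its fourth moment is $2187=3\cdot27^2$.

Using a field of size $O(n)$, where the size is a power of two and at least $\max(n,128)$, we list $M=O(n^8)$ vectors $\xi_1,\dots,\xi_M\in\mathbb{Z}^n$, repetitions allowed. The coordinates of a uniformly random $\xi_i$ are 8-wise independent and have the above distribution. For $x\in\mathbb{R}^n$, put $X=\|x\|^2$ and $s_i=\langle\xi_i,x\rangle$. Define
$$\psi_i(x)=\bigl(4-(1+s_i)^2\bigr)^2=9-12s_i-2s_i^2+4s_i^3+s_i^4 .$$
The average of the $\psi_i$ is $9-54X+2187X^2$. Therefore
$$\tfrac72(1+X)^2-4(1+X)+\frac1{18M}\sum_{i=1}^M\psi_i(x)=125X^2.\tag{3.6}$$

The $\psi_i$ span all polynomials in $x$ of degree at most four. To see this, let $\Lambda$ be a linear functional on that space that vanishes on every $\psi_i$. Apply $\Lambda$ to $(4-(1+\langle\xi,x\rangle)^2)^2$, treating $\xi$ as a parameter. The result is a polynomial $Q(\xi)$ of degree at most four. For every monomial $x^e$ of degree at most four, the coefficient of $\xi^e$ in $Q$ is a nonzero multiple of $\Lambda(x^e)$. The average of $Q^2$ over the $\xi_i$ is zero. By 8-wise independence, so is its expectation for fully independent coordinates. Hence $Q$ vanishes on $\{0,\pm6,\pm12\}^n$, which forces $Q=0$ and $\Lambda=0$.

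**The weights.** Set $r=5M+144n$, $J=r^2+4$ and $H=20nr$. For a small rational $\varepsilon>0$, let $x^*=\varepsilon(1,5,\dots,5^{n-1})$ and $\rho=\varepsilon/(10n)$. Define
$$P(x)=125\bigl(\|x-x^*\|^2-\rho^2\bigr)^2+\rho^5f\bigl((x-x^*)/\rho\bigr).$$
Then $P\ge0$, and the zero set of $P$ is $x^*+\rho Z$.

The difference $P-125X^2$ is a polynomial in $x$ and $\varepsilon$ that is divisible by $\varepsilon$. Gaussian elimination expresses each monomial of degree at most four as a combination of the $\psi_i$, with coefficients of polynomial bit length. So we can perturb the weights in (3.6). In polynomial time, we find rationals $\varepsilon$ and $\omega_1,\dots,\omega_M$ such that $\|x^*\|+\rho\le1/H$, $|18M\omega_i-1|\le0.01$ for all $i$, and
$$\tfrac72(1+X)^2-4(1+X)+\sum_{i=1}^M\omega_i\psi_i(x)=P(x).\tag{3.7}$$

**The curve.** In $\mathbb{R}^{n+1}$, let $e_0=(1,0,\dots,0)$, $\mathbf a_0=2e_0$, and $\mathbf a_i=(1,\xi_i)$ for $i\in[M]$. Let $\mathbf b_0=0$. Using additional coordinates, choose rational vectors $\mathbf b_i$ for $i\in[M]$, and $\mathbf c_{i,l}$ for $0\le i\le M$ and $l\in[J]$, that are orthogonal to each other and to $\mathbb{R}^{n+1}$, with
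$$\|\mathbf b_i\|^2=\frac1{4\omega_i},\qquad \|\mathbf c_{i,l}\|^2=r^2+\tfrac72-\|\mathbf a_i\|^2-\|\mathbf b_i\|^2 .$$
Since $\|\mathbf a_i\|^2\le1+144n$ and $\|\mathbf b_i\|^2\le5M$, the prescribed value of $\|\mathbf c_{i,l}\|^2$ lies in $(0,J]$.

Such vectors can be found in polynomial time. Give each vector its own coordinates. To realize a squared length $a/b$, write it as $ab/b^2$, expand $ab$ in binary, and write each power of two as one square or a sum of two equal squares.

Let $V$ be the set of all points $\pm\mathbf a_i+\mathbf b_i\pm\mathbf c_{i,l}$, with independent signs. Every $v\in V$ has $\|v\|^2=r^2+7/2$. The vertices of $\tau$ are the points of $V\cup\{-He_0,He_0\}$, sorted by their inner product with $(1,x^*)$, with ties broken arbitrarily.

**The lines.** For $\|x\|\le1/(12n)$, define
$$u=\frac{(1,x)}{\sqrt{1+X}},\qquad \Delta_i=\langle\mathbf a_0,u\rangle^2-\langle\mathbf a_i,u\rangle^2\quad(0\le i\le M).$$
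For $i\in[M]$, we have $|s_i|\le1$, so $0\le\Delta_i\le4$. Also, $\Delta_i^2=\psi_i(x)/(1+X)^2$. Put
$$\mu_i=2\omega_i\Delta_i\ \ (i\in[M]),\qquad \mu_0=1-\sum_{i=1}^M\mu_i,\qquad o=\sum_{i=1}^M\mu_i\mathbf b_i .$$
Since $\sum\omega_i\le1.01/18$, we get $\mu_0\ge0.55$ and $\|o\|^2=\sum\omega_i\Delta_i^2<1$. Moreover, $2\langle\mathbf b_i,o\rangle=\Delta_i$ for $0\le i\le M$.

Let $\ell_x=o+\mathbb{R}u$, and note that $o\perp u$. For every $v=\pm\mathbf a_i+\mathbf b_i\pm\mathbf c_{i,l}$, equation (3.7) gives
$$\begin{aligned}
\operatorname{dist}(v,\ell_x)^2&=\|v\|^2-\Delta_i+\|o\|^2-\langle\mathbf a_i,u\rangle^2\\
&=r^2+\tfrac72-\frac4{1+X}+\|o\|^2\;=\;r^2+\frac{P(x)}{(1+X)^2}.
\end{aligned}\tag{3.8}$$

**Lemma 3.4.** *The following statements are equivalent.*

*(i) $Z$ is nonempty.*

*(ii) Some segment $\sigma$ satisfies $d_F(\sigma,\tau)\le r$.*

*(iii) Some segment $\sigma$ satisfies $\hat d_F(\sigma,\tau)\le r$.*

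*(iv) Some line is within distance $r$ of every vertex of $\tau$.*

*Proof.* The implications (ii)⇒(iii)⇒(iv) are immediate.

Assume (i), and take $x\in x^*+\rho Z$. Then $\|x\|\le1/H$ and $P(x)=0$. By (3.8), every point of $V$ is at distance $r$ from $\ell_x$. The squared distance of $\pm He_0$ from $\ell_x$ is at most $H^2X+\|o\|^2\le2$. By convexity, all of $\tau$ is within distance $r$ of $\ell_x$.

We now check the order. The inner products of the vertices with $(1,x)$ are $\pm H$, $\pm2$ and $\pm(1+s_i)$, where $|s_i|<1$. The same holds with $x^*$ in place of $x$. Suppose that $\xi_i\ne\xi_{i'}$. Balanced base-5 expansions are unique, so $|\langle\xi_i-\xi_{i'},x^*\rangle|\ge6\varepsilon$. On the other hand,
$$|\langle\xi_i-\xi_{i'},x-x^*\rangle|\le24\sqrt n\,\rho<6\varepsilon .$$
So the vertices of $\tau$ are also sorted by their inner product with $(1,x)$. The orthogonal projection of $\tau$ onto $\ell_x$ therefore traverses a segment monotonically. This proves (ii).

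Assume (iv), and let $\ell$ be such a line, with unit direction $w$. Write $w=w_1+w_2$, where $w_1\in\mathbb{R}^{n+1}$ and $w_2\perp\mathbb{R}^{n+1}$. Since $\ell$ passes within $r$ of both points $\pm He_0$, the sine of its angle with $e_0$ is at most $r/H=1/(20n)$. So $w_1$ is a nonzero multiple of $(1,x)$ for some $x$ with $\|x\|\le1/(12n)$. Define $u$, $\mu_i$ and $o$ from this $x$.

Draw a random point $v\in V$ by choosing $i$ with probability $\mu_i$, and then choosing $l$ and the two signs uniformly. Then $\mathbb{E}v=o$. The random signs cancel the cross terms, so
$$\mathbb{E}\langle v,w\rangle^2=\|w_1\|^2\,\mathbb{E}\langle v,u\rangle^2+\sum_i\mu_i\langle\mathbf b_i,w_2\rangle^2+\sum_{i,l}\frac{\mu_i}J\langle\mathbf c_{i,l},w_2\rangle^2 .$$
We have $\mu_i\|\mathbf b_i\|^2=\Delta_i/2\le2$ and $\mu_i\|\mathbf c_{i,l}\|^2/J\le1$. By orthogonality, the two sums total at most $2\|w_2\|^2$. Also, $\mathbb{E}\langle v,u\rangle^2\ge4\mu_0/(1+X)>2$. Hence
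$$\mathbb{E}\langle v-o,w\rangle^2\le\mathbb{E}\langle v,w\rangle^2\le\mathbb{E}\langle v,u\rangle^2=\mathbb{E}\langle v-o,u\rangle^2 .$$
Among lines with direction $w$, the one through the mean $o$ minimizes the expected squared distance to $v$. Therefore
$$r^2\ge\mathbb{E}\operatorname{dist}(v,\ell)^2\ge\mathbb{E}\|v-o\|^2-\mathbb{E}\langle v-o,w\rangle^2\ge\mathbb{E}\operatorname{dist}(v,\ell_x)^2 .$$
By (3.8), $P(x)\le0$. So $x\in x^*+\rho Z$, which proves (i). ∎

## 4 Applications.

### 4.1 Exact simplification.

Fix $d\ge3$ and $k\ge2$. Let $g=\lfloor(d-1)/2\rfloor$, $p=\lfloor k/2\rfloor$ and $K=gp$. Since $g\ge d/4$ and $p\ge k/3$, we have $K\ge dk/12$.

Take a Subset Sum instance with $n$ integers of $O(n)$ bits. We use the usual passage to $K$-SUM, whose $N^{\Omega(K)}$ lower bound under ETH is due to Pătraşcu and Williams [18]. Split the integers into $K$ groups of at most $\lceil n/K\rceil$ each, indexed by $[p]\times[g]$. Let $A_{j,i}$ be the set of subset sums of group $(j,i)$, and subtract the target from every element of $A_{1,1}$. A solution in the sense of Section 3.2 exists if and only if the instance is positive. We can take $W=2^{O(n)}$.

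Suppose that $k=2p$. Apply Lemma 3.1 to the sequence $\mathcal C$ of Section 3.2, with $R=dL^3$. By Lemmas 3.2 and 3.3, $\kappa(\tau,r)\le k$ if and only if the instance is positive.

If $k=2p+1$, use the sequence $(\mathcal C,U^+,U^-)$ instead. The curve of Lemma 3.2 visits it after we add one edge back to its starting point. Conversely, a curve that $\eta$-visits it has a vertex strictly between the visits to $T$ and $U^-$, because $t$ must rise and then fall. If the curve has size at most $k$, its prefix up to the visit to $T$ thus has size at most $2p$, and Lemma 3.3 applies.

If $d=2g+2$, place $\tau$ in a hyperplane of $\mathbb{R}^d$. This does not change $\kappa(\tau,r)$, because projecting $\sigma$ onto the hyperplane increases neither its size nor its error.

The curve $\tau$ has $O(2^{n/K})$ vertices. By subdividing an edge, we may assume that its size is $m=\Theta(2^{n/K})$. After scaling, $r$ and all coordinates are integers of $O(n)=O(\log m)$ bits. The construction takes $2^{n/K}\mathrm{poly}(n)$ time. The hidden constants here depend on $d$ and $k$.

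Let $c=\gamma/64$, with $\gamma$ from Theorem 2.1. Suppose that an algorithm decides whether $\kappa(\tau,r)\le k$ in $O(m^{cdk})$ time. Then $cdk\ge1$: otherwise, on a curve that stays at one point, the algorithm leaves most vertices unread, and moving them changes the answer. So the construction and the algorithm together take $m^{cdk}\,\mathrm{poly}(n)$ time. Since $cdk\le\gamma K/2$, this is at most $2^{\gamma n/2}\,\mathrm{poly}(n)$, which contradicts Theorem 2.1.

**Theorem 4.1.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $d\ge3$ and $k\ge2$, no algorithm decides in $O(m^{cdk})$ time whether $\kappa(\tau,r)\le k$ for given $\tau\in\mathbb{X}^d_m$ and $r>0$. This holds even if $r$ and the coordinates are integers of $O(\log m)$ bits, where the hidden constant depends on $d$ and $k$.*

The bound also applies to minimizing the error for a given size $k$, whenever the minimum is returned in a form that can be compared with an integer within the same time bound.

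### 4.2 Approximate simplification.

Fix $d\ge3$, $\alpha\in(0,1/4]$ and an integer $\beta\ge0$. Let $g$ be as above, and let $p=\lfloor1/(4\alpha)\rfloor$. Then $K=gp\ge d/(32\alpha)$. Construct $\mathcal C$ from a Subset Sum instance as in Section 4.1. Let $q=2\beta+1$. Concatenate $q$ copies of $\mathcal C$, inserting $U^+,U^-$ between consecutive copies. Apply Lemma 3.1 with the size bound $(2p+1)q$.

If the instance is positive, we join $q$ copies of the curve of Lemma 3.2 by segments. This shows that $\kappa(\tau,r)\le2pq$.

If the instance is negative, consider any curve that $\eta$-visits the new sequence. By Lemma 3.3, it has at least $2p-1$ vertices strictly between the visits to $S$ and $T$ of each copy. From the visit to $T$ until the next visit to $S$, the coordinate $t$ rises, falls and rises again, which requires two more vertices. Including its endpoints, the curve has size at least
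$$q(2p-1)+2(q-1)+2=(2p+1)q .$$
By Lemma 3.1(ii), $\kappa(\tau,r)\ge(2p+1)q$.

Since $(1+\alpha)2pq+\beta\le2pq+q/2+\beta<(2p+1)q$, a simplification of size at most $(1+\alpha)\kappa(\tau,r)+\beta$ distinguishes the two cases. We again have $m=\Theta(2^{n/K})$, and $cd/\alpha\le\gamma K/2$. The time analysis of Section 4.1 therefore applies.

**Theorem 4.2.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $d\ge3$, $\alpha\in(0,1/4]$ and $\beta\ge0$, no algorithm that is given $\tau\in\mathbb{X}^d_m$ and $r>0$ computes in $O(m^{cd/\alpha})$ time a curve $\sigma$ with $d_F(\sigma,\tau)\le r$ and $|\sigma|\le(1+\alpha)\kappa(\tau,r)+\beta$. This holds even for integers of $O(\log m)$ bits, where the hidden constant depends on $d$, $\alpha$ and $\beta$.*

### 4.3 Simplification to a segment.

Now let $d$ be part of the input. We may assume that $k\le m$. Given the coordinates of $\sigma$, a real RAM can evaluate the polynomials of Cheng and Huang [9, Section 3] and decide from their signs, in polynomial time, whether $d_F(\sigma,\tau)\le r$. The same is true for $\hat d_F$. So both simplification problems lie in $\exists\mathbb{R}$.

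For hardness, take polynomials as in Theorem 2.3. Let $f$ be the sum of their squares, regarded as a polynomial with one additional, unused variable. The polynomials have a common zero in the unit ball if and only if $f$ has a zero on the unit sphere. The construction of Section 3.3 takes polynomial time, and Lemma 3.4 completes the reduction.

**Theorem 4.3.** *When $d$ is part of the input, it is $\exists\mathbb{R}$-complete to decide, given a rational curve $\tau\in\mathbb{X}^d_m$, a rational $r>0$ and an integer $k$, whether some curve $\sigma$ of size at most $k$ satisfies $d_F(\sigma,\tau)\le r$. This holds even for $k=2$, and it also holds with $\hat d_F$ in place of $d_F$.*

By Lemma 3.4(iv), stabbing unit balls by a line in unbounded dimension is $\exists\mathbb{R}$-hard as well, which strengthens the result of Megiddo [17].

The proof of Lemma 3.4 also recovers a point of $Z$ from any feasible segment by rational operations. For example, take the equations $2y_1^2=1$ and $y_{i+1}^2=y_i$ for $i<n$, and scale the solutions by $1/n$ so that they fit in the unit ball. We obtain a positive instance of bit length polynomial in $n$ in which the coordinates of every feasible segment generate a field containing $2^{1/2^n}$, an algebraic number of degree $2^n$.

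## 5 Conclusion.

Under ETH, the optimal exponent of $m$ for exact Fréchet simplification is $\Theta(dk)$ for all $d\ge3$ and $k\ge2$. For approximating the size within a factor $1+\alpha$, where $\alpha\le1/4$, it is $\Theta(d/\alpha)$. In unbounded dimension, finding even one segment is as hard as solving a general system of polynomial inequalities.

Our proofs leave three questions open. They do not determine the constant factors in the exponents. Theorems 4.1 and 4.2 use monotonicity through Lemma 3.1, so they do not cover $\hat d_F$. Finally, Theorem 4.3 needs unbounded dimension, and we do not know whether simplification is $\exists\mathbb{R}$-complete for some fixed $d$.
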